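# Querying by Averaging: A Short Proof for the Probability of Structured Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choi, Van den Broeck and Darwiche [2015] showed that the probability of an SDD under a PSDD with the same vtree can be computed in time proportional to the product of their sizes. This note derives their theorem, including its sharper form, from one observation: each step in evaluating an SDD is bilinear, so it can be applied to the averages of independent inputs. The proof recurses on the PSDD alone, needs no case analysis of terminal nodes, and builds no product circuit. It computes the same numbers as the original algorithm, so the simplification lies in the argument. A short proof of their theorem on learning is also included.

## 1 Introduction

A basic task in combining logic with probability is to find the probability that a constraint holds. Choi *et al.* [2015] identified a useful tractable case. The constraint is a *sentential decision diagram* (SDD) [Darwiche, 2011], the distribution is a *probabilistic sentential decision diagram* (PSDD) [Kisa *et al.*, 2014], and both split their variables according to the same tree. This result, their Theorem 1, underlies both their queries and their learning algorithm.

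The usual proofs descend through the two diagrams together. The original one uses a recurrence on pairs of nodes, a cache of pairs, and four cases for pairs of terminals. A later route multiplies the two circuits, checks that the product is tractable, and then sums it [Shen *et al.*, 2016; Vergari *et al.*, 2021].

The proof below starts instead from the ordinary evaluation of an SDD on a single instantiation. That procedure passes vectors of truth values up the tree, and it remains correct when we average these vectors as the PSDD directs. Correctness takes one equation, and the running time is one evaluation step per PSDD element. The original proof is already short, so the gain is modest.

Section 2 gives the definitions, which are all that the proof uses. Section 3 proves the theorem, and Section 4 turns to learning. Section 5 compares the proof with earlier work.

## 2 Representing Constraints and Distributions

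A *vtree* is a full binary tree with one leaf for each Boolean variable. At an internal vtree node $v$, an instantiation $x$ of the variables below $v$ splits as $x=yz$, with $y$ on the left and $z$ on the right.

As in Choi *et al.* [2015], diagrams are *normalized*. Each diagram node sits at a vtree node, and the root sits at the vtree root. A node at a leaf $X$ is a *terminal*: one of $X$, $\neg X$, $\top$, $\bot$. A node at an internal $v$ is a *decision node*: a nonempty list of *elements*. Each element consists of a *prime* at the left child of $v$ and a *sub* at the right child.

**Constraints.** An SDD decision node $g$ denotes the disjunction of $q\wedge r$ over its elements $(q,r)$. Its primes are mutually exclusive and exhaustive. At most one disjunct can therefore hold, so with truth values $0$ and $1$,

$$g(yz)=\sum_{(q,r)\in g} q(y)\,r(z). \tag{1}$$

**Distributions.** A PSDD node $a$ adds weights to an SDD node $[a]$ and defines a function $Pr_a$. At a leaf, $Pr_a$ is a table of two numbers. It is a point mass for a literal, $(\theta,1-\theta)$ for a weighted $\top$ (written $X{:}\theta$), and zero for $\bot$. For a decision node with weighted elements $(p_i,s_i,\theta_i)$,

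$$Pr_a(yz)=\sum_i \theta_i\,Pr_{p_i}(y)\,Pr_{s_i}(z). \tag{2}$$

Weights are nonnegative, vanish on elements with an unsatisfiable sub, and sum to one at every satisfiable node. By induction, $Pr_a$ vanishes outside the models of $[a]$. Hence only the term with $y\models[p_i]$ survives in (2), which is the form used by Kisa *et al.* [2014].

**Sizes.** For a diagram with root $n$, let $s_{v,n}$ count the elements of its nodes at $v$, and let $s_n=\sum_v s_{v,n}$. Sums over $v$ range over internal vtree nodes, and we assume there is at least one. Arithmetic operations have unit cost.

## 3 Querying by Averaging

**Theorem 1** (Choi *et al.*, 2015, Theorem 1 and footnote 5). *Let $n$ be a PSDD, and let $m$ be an SDD for a formula $\alpha$ on the same vtree. Then $Pr_n(\alpha)$ can be computed in time $O(\sum_v s_{v,n}s_{v,m})$, and hence in time $O(s_ns_m)$.*

*Proof.* For an instantiation $x$ of the variables below $v$, let $T(x)$ be the vector of truth values of the SDD nodes at $v$. For internal $v$, Equation (1) says that

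$$T(yz)=T(y)*T(z),\qquad\text{where}\quad (u*w)_g=\sum_{(q,r)\in g}u_q\,w_r .$$

The operation $*$ at $v$ is bilinear and takes time $O(s_{v,m})$.

For a PSDD node $a$, define the average

$$M_a=\sum_x Pr_a(x)\,T(x).$$

The answer $Pr_n(\alpha)$ is coordinate $m$ of $M_n$. At a leaf, the sum has two terms, and we compute it directly. At a decision node, (2) and bilinearity give

$$M_a=\sum_i\theta_i\sum_{y,z}Pr_{p_i}(y)\,Pr_{s_i}(z)\;T(y)*T(z)=\sum_i\theta_i\,(M_{p_i}*M_{s_i}). \tag{3}$$

Computing the averages from the leaves upward thus costs $O(s_{v,m})$ for each of the $s_{v,n}$ PSDD elements at $v$.¹ ∎

¹ Vectors have length at most $s_{v,m}$ at an internal $v$, and at most four at a leaf. Processing the terminals and numbering the nodes take time $O(s_n+s_m)$. This is within the bound, since normalization gives $s_{v,n},s_{v,m}\ge1$.

**Algorithm 1** `average`$(n,m)$

> **for each** PSDD node $a$, children before parents:
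>
> &emsp; **if** $a$ is a terminal, $M_a\leftarrow Pr_a(0)\,T(0)+Pr_a(1)\,T(1)$
>
> &emsp; **else** $M_a\leftarrow\sum_i\theta_i\,(M_{p_i}*M_{s_i})$
>
> **return** coordinate $m$ of $M_n$

As an example, take $\alpha=(A\Leftrightarrow B)$, with elements $(A,B)$ and $(\neg A,\neg B)$. At each leaf, $T$ lists the values of the two literals, and $*$ is the dot product. The PSDD with elements $(A,\,B{:}0.9,\,0.6)$ and $(\neg A,\,B{:}0.2,\,0.4)$ gives

$$Pr(\alpha)=0.6\,\big((1,0)*(0.9,0.1)\big)+0.4\,\big((0,1)*(0.2,0.8)\big)=0.86 .$$

The proof uses only Equations (1) and (2). In particular, it holds for arbitrary weights and leaf tables, whether or not they sum to one.

The proof also covers most-probable explanations. The sums in (1) and (2) have nonnegative terms, at most one of them nonzero, so each sum equals the corresponding maximum. Multiplication by a nonnegative number distributes over maxima. Replacing every sum in the proof by a maximum therefore computes $\max_x Pr_n(x)\,\alpha(x)$ in the same time.

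## 4 Learning by Differentiating

The second theorem of Choi *et al.* [2015], stated there without proof, describes the stationary points of the log likelihood

$$LL(\theta)=\sum_{k=1}^N\log Pr_\theta(\mathcal D_k).$$

Here each example $\mathcal D_k$ is a formula of positive probability. For completeness, this section proves it by the standard differential argument [Binder *et al.*, 1997; Darwiche, 2003; Peharz *et al.*, 2020].

The *choices* of a decision node are its elements. The choices of a terminal $X{:}\theta$ are the two values of $X$. Write $\theta_e$ for the weight of choice $e$.

A complete instantiation $x$ *visits* the root. At a visited decision node, it *selects* the element whose prime it satisfies, and visits that element's prime and sub. At a visited terminal $X{:}\theta$, it selects its value of $X$. The *context* $\gamma_a$ is the event that $a$ is visited. We also write $e$ for the event that $e$ is selected, which is $\gamma_a\wedge[p_i]$, $\gamma_a\wedge X$ or $\gamma_a\wedge\neg X$, as appropriate. For a node $a$ with choices, put

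$$c_e=\sum_k Pr_\theta(e\mid\mathcal D_k),\qquad c_a=\sum_k Pr_\theta(\gamma_a\mid\mathcal D_k)=\sum_{e\in a}c_e .$$

Call $\theta$ *stationary* if $LL$ has zero derivative in every direction that preserves the total weight at each node and leaves zero weights at zero.²

² When all unconstrained weights are positive, this is the usual notion. Some convention is needed on the boundary. For a lone terminal $X{:}\theta$ and the single example $X$, the value $\theta=1$ solves the equations of Theorem 2, although $\log\theta$ has slope one there.

**Theorem 2** (Choi *et al.*, 2015, Theorem 2). *The weights $\theta$ are stationary if and only if $c_e=\theta_e\,c_a$ for every node $a$ and every choice $e$ of $a$.*

The original states these equations as $\theta_e=c_e/c_a$. Clearing the denominator also covers $c_a=0$.

*Proof.* Treat the weights as independent variables. Unrolling (2) along the selected elements gives

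$$Pr_\theta(x)=[n](x)\prod_{e\text{ selected by }x}\theta_e . \tag{4}$$

No weight appears twice, since $x$ visits one node for each vtree node. The operator $\theta_e\,\partial/\partial\theta_e$ therefore keeps this monomial if $x$ selects $e$, and deletes it otherwise. Summing over the models of each example yields

$$\theta_e\frac{\partial LL}{\partial\theta_e}=\sum_k\frac{Pr_\theta(e\wedge\mathcal D_k)}{Pr_\theta(\mathcal D_k)}=c_e . \tag{5}$$

Stationarity means that, at each node $a$, the derivatives $\partial LL/\partial\theta_e$ with $\theta_e>0$ share a value $\lambda_a$. By (5), this is equivalent to $c_e=\lambda_a\theta_e$ for all $e\in a$, as both sides vanish when $\theta_e=0$. If the weights at $a$ sum to one, adding these equations forces $\lambda_a=c_a$. If they are all zero, every $\lambda_a$ works, including $c_a$. ∎

By (4), $Pr_\theta(e\wedge\mathcal D_k)$ is the amount by which $Pr_\theta(\mathcal D_k)$ drops when $\theta_e$ alone is set to zero. Suppose the examples are SDDs on the vtree of $n$. Since Algorithm 1 accepts unnormalized weights, one extra run for each choice and example gives all the counts. Each EM update $\theta_e\leftarrow c_e/c_a$, applied wherever $c_a>0$, thus takes polynomial time.

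## 5 Conclusion and Related Work

Theorem 1 follows from moving two averages through a bilinear operation. The table lists what each proof has to establish.

| | Choi *et al.* [2015] | Multiply, then sum | This note |
|---|---|---|---|
| Recursion on | pairs of nodes | pairs of nodes, then the product | PSDD nodes |
| Terminals | four cases | multiply inputs, then sum them | the definition of $M_a$ |
| New circuit | none | shown smooth and decomposable | none |
| Running time | count cached pairs | count cached pairs, add a second pass | one $*$ per element |

The closest earlier work is the original proof. Coordinate $g$ of $M_a$ is the number that Choi *et al.* compute for the pair $(a,g)$, and (3), written in coordinates, is their recurrence. I do not have a proof that avoids these numbers, and I claim neither a new algorithm nor a better bound. What is simpler is the derivation: the query enters only through $T$ and $*$, and the terminals need no separate argument.

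Khosravi *et al.* [2019] extend the pairwise recursion to moments of regression circuits. The product construction of Shen *et al.* [2016] was generalized by Vergari *et al.* [2021], and to semirings by Wang *et al.* [2024]. It does more than Theorem 1 requires, since it returns a circuit that can be reused.

The ingredients used here are also known:

- Treating a tree computation as a sequence of multilinear maps is standard for weighted tree automata [Berstel and Reutenauer, 1982].
- Bhattacharyya *et al.* [2026] use the vector of gate values at a vtree node, and its bilinearity, to approximate total variation distance. They sparsify these vectors, whereas Theorem 1 needs only their mean.
- Evaluating a circuit in an algebra supplied by an automaton appears in Arvind *et al.* [2008]. Cohen *et al.* [2009] compute acceptance probabilities of tree automata on random documents.
- With dense tensors in place of element lists, the same contraction computes inner products in the hierarchical Tucker format [Kressner and Tobler, 2014].
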